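# More of the Same is Worth at Most a Square Root: The Value of Dominated Dummy Options in Ex-Ante Incentive Compatible Exploration

Claude

*Autonomous unpublished manuscript*

# Abstract

When users commit to a recommendation before seeing it, a recommender can learn the value of a target option sooner by offering additional 'dummy' options, as Green [2014] observed. I ask how much sooner. I assume that values are independent, and that each dummy is no better, in the increasing convex order, than some existing option other than the one with the best prior mean. If $n$ agents after the first suffice with such dummies, then $n(n+1)/2$ suffice without them, and this is attained for every $n\ge2$. I also find the exact bound under any limit on the number of dummies per option. If every option must be explored, including the dummies, the sharp bound is $(1/4+o(1))n^2$. Finally, for two original options and any fixed continuous prior on the target, I determine the trade-off between the number of agents and the largest possible speed-up, up to absolute constant factors in both. It depends on the upper tail of the prior: $n^2$ becomes $n^{3/2}$ for a uniform target and $n^2/\log n$ for a normal one.

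# Chapter 1

## 1.1 Introduction

Many services choose on behalf of their customers. A wine club decides which bottles go in next month's case, and a meal-kit company decides which recipes go in next week's box. Customers agree in advance to take whatever arrives, provided that this is on average as good as buying a familiar favorite. The service learns about its products only by shipping them. So, each experiment with a doubtful product has to be paid for out of the benefit of its good choices.

Green [2014] modeled this situation, and found that the service (the center) has an unexpected way to raise its budget. It can add a product that it has no wish to learn about. Such a dummy gives the customers (the agents) a fallback when everything else turns out badly, and the gain can be spent on exploring the product of interest. His theorem says that the improvement is positive. It does not say whether the dummy saves one agent or nearly all of them.

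I ask how large the improvement can be. If the center may invent any product it likes, a single extreme gamble makes the problem trivial (Theorem 2.1.1). More realistically, the center can find more of what it already has: another untried vineyard, with prospects no better than those of some untried vineyard already on its list. I call such dummies *dominated*. Throughout, values are independent, and time is counted in agents after the first.

In Chapter 2 I set out the model. In Chapter 3 I show that whatever can be explored by $n$ agents, using at most $k$ dominated dummies per option, can be explored without dummies by

$$\Lambda_k(n)=\sum_{t=1}^n\min(t,k+1)\le\frac{n(n+1)}2$$

agents. This is exact for all $n\ge2$ and $k\ge0$. So, an unlimited supply of dominated dummies can reduce a time $T$ to about $\sqrt{2T}$, and no further. Standard priors show the same effect. For two unit-variance normal options whose means differ by $2\theta$, duplicates reduce the time from $e^{\theta^2+O(\theta)}$ to $e^{\theta^2/2+O(\theta)}$.

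In Chapter 4 I require the center to explore the dummies as well. Even so, dominated dummies can reduce $T$ to about $2\sqrt T$, and again no further. A larger catalog can therefore be much quicker to learn in full than a smaller one.

In Chapter 5 I take two original options, and fix an arbitrary continuous prior for the target. I give a formula, in terms of its quantiles, for the number of agents needed before a given speed-up becomes possible for some prior on the other option. The formula is correct up to absolute constant factors in the time and the speed-up. Chapter 6 lists some remaining questions. The appendices show that dummies never help if agents may disobey after hearing the recommendation, and that for duplicates the bound $n(n+1)/2$ also holds with noisy rewards.

## 1.2 Related Work

Kremer et al. [2014] introduced the problem of inducing exploration through recommendations, and solved it for two options with fixed values. Cohen and Mansour [2019] found the optimal policy for many options with restricted supports. Mansour et al. [2020] treated noisy rewards. Sellke and Slivkins [2021] gave bounds on the time needed to sample every option, which are polynomially related for independent priors of at least constant variance. More recently, Chakarov et al. [2026] allowed agents to have outside information. These papers take the set of options as given, and their agents decide after hearing from the center. In the standard form of that model, Appendix A shows that the effect studied here does not occur.

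I borrow three ideas from this work. The first is to hide an experiment at a random position among agents who exploit, which Mansour et al. [2020] also use to run another algorithm at one step per phase. The second is that exploration compounds, which is central to Sellke and Slivkins [2021]. The third is their lower bound by a ratio of expected loss to expected gain, of which Lemma 3.2.2 is a variant.

Two other models have constraints closer to the one here. Bahar et al. [2020] require each recommendation to match a default option in expectation, but conditionally on every history, which is more demanding. In Mansour et al. [2018], agents choose between two centers before seeing any recommendation, and the subject is the competition between the centers. Outside of incentives, the upper tail of the prior is known to govern bandit problems with infinitely many arms (Berry et al. [1997]). Chapter 5 finds a similar dependence for a different quantity.

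The closest work is Green [2014], from which I take the model, the notion of surplus, the order used to compare options, and the idea of a dummy. His Theorem 5.2.1 gives conditions under which one dummy strictly lowers the expected time to explore a target. I know of no earlier bound on the size of this effect.

# Chapter 2

## 2.1 Notation and Model

There are $N\ge2$ *original* options, with independent integrable values $\mathcal O_1,\dots,\mathcal O_N$ and commonly known priors. Each value is drawn once. The means satisfy $\mu_1>\mu_i$ for $i\ge2$, and I call option 1 the *leader*.

Agents $0,1,2,\dots$ arrive in order. Agent $t$ receives the option $R_t$ chosen by the center, and the center observes its value. An option is *explored* once some agent has received it. A policy chooses $R_t$ from the history and a private random seed. It is *incentive compatible* (IC) if every agent has a nonnegative *advantage*:

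$$a_t=E(\mathcal O_{R_t}-\mathcal O_1)\ge0\qquad\text{(ex-ante IC condition)}$$

This is the model of Green [2014], except that I allow randomized policies and priors with atoms. I number from 0 because agent 0 must receive the leader.

The center may add finitely many *dummies*, whose values are independent of each other and of the originals. A dummy $d$ is *dominated* if it has a *parent* $i\in\{2,\dots,N\}$ such that, for all $m\in\mathbb R$:

$$E(\max(\mathcal O_d,m))\le E(\max(\mathcal O_i,m))\qquad\text{(domination condition)}$$

This is the increasing convex order, which is also the comparison in Green's orderability condition. Letting $m\to-\infty$ shows that $\mu_d\le\mu_i$, so the leader is unchanged. A dummy with the same distribution as its parent is a *duplicate*. A *family* consists of a non-leader original and its dummies, and the original counts as its own parent.

Fix a nonempty set of non-leader originals, the *targets*. Let $n_0$ be the least $n$ such that some IC policy without dummies explores every target by agent $n$ with probability 1. Let $n_D$ be the same quantity when the dummies are present. The *speed-up* is $n_0/n_D$.

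Some condition like domination is needed, and a condition on means is not enough.

**Theorem 2.1.1.** *If option 2 is the only target and $P(\mathcal O_1<\mu_2)>0$, then there is a single dummy with mean $\mu_2$ for which $n_D\le3$.*

*Proof.* Let the dummy be $\mu_2\pm K$ with equal probability. Agent 1 receives it if $\mathcal O_1<\mu_2$, and receives the leader otherwise. The best option now known beats the leader by at least $KP(\mathcal O_1<\mu_2)/2$ in expectation, which exceeds $\mu_1-\mu_2$ for large $K$. Give that option to one of agents 2 and 3, chosen by a fair coin, and the target to the other. □

# Chapter 3

## 3.1 Example of a Quadratic Speed-Up

Fix $n\ge2$ and $k\ge0$. Write $L_t=\min(t,k+1)$, $\Lambda=\Lambda_k(n)=L_1+\dots+L_n$, and $c=\Lambda-\frac12$. Let the target be a lottery ticket, worth $1/p$ with a small probability $p$ and 0 otherwise. With probability $cp$ the leader is *high*, and worth $1+1/p$. Otherwise it is *low*, and worth 0. Then $\mu_1=c(1+p)>1=\mu_2$.

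Exploring the target when the leader is high loses $c$ in total. Without dummies, all that can be offered in return is one ticket when the leader is low, so each agent can bear a loss of about 1.

Now add $k$ duplicates. When the leader is low, the center recommends a winning ticket if it knows one. Failing that, it recommends an unexplored ticket (the target first), or the leader if none remain. Agent $t$ then receives $1/p$ exactly when one of the first $L_t$ tickets wins. When the leader is high, the center gives the target to a single agent, choosing $t\le n$ with probability $L_t/\Lambda$, and gives the leader to the rest. So, as $p\to0$:

$$a_t=(1-cp)\frac{1-(1-p)^{L_t}}p-\frac{cL_t}\Lambda\longrightarrow\frac{L_t}{2\Lambda}>0$$

For small $p$ the policy is IC, and $n_D\le n$. Intuitively, agent $t$ holds $L_t$ tickets, and so can bear the losses of $L_t$ agents who hold one each. I will show that no use of dominated dummies does better.

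## 3.2 Jobs and Accounting

A *job* is a rule that picks an option from the information the center currently has. Its advantage is the expected value of that option minus $\mu_1$. Two kinds of job recur.

* *Exploiting* picks the explored option with the highest value. Its advantage is Green's *surplus*, which never decreases as more is explored.
* *Exploring $i$ on $B$*, for an event $B$ determined by $\mathcal O_1$ and the seed, picks $i$ on $B$ and the leader otherwise. Its advantage is $E((\mu_i-\mathcal O_1)1_B)$, whether or not $i$ was explored before.

**Lemma 3.2.1.** *If the advantages of $m$ jobs have a nonnegative sum, then the next $m$ agents can perform all of them within the IC condition.*

*Proof.* Assign the jobs in an independent, uniformly random order. Each agent's advantage is the average of the $m$ advantages. □

I refer to this as *shuffling* the jobs. The next lemma supplies the lower bounds.

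**Lemma 3.2.2.** *Suppose that $M$ non-leader options are present, and an IC policy explores all of them by agent $n$ with probability 1. Then, summing over these options:*

$$\sum_j(\mu_1-\mu_j)\le(n-M)\sum_jE(\mathcal O_j-\mathcal O_1)^+\qquad\text{(accounting inequality)}$$

*In particular, if $N=2$ then $n_0\ge E(\mathcal O_1-\mathcal O_2)^+/E(\mathcal O_2-\mathcal O_1)^+$.*

*Proof.* Consider $\sum_{t=1}^n(\mathcal O_{R_t}-\mathcal O_1)$, which has nonnegative expectation. The $M$ first recommendations contribute $\sum_j(\mathcal O_j-\mathcal O_1)$. Each other term is at most $\sum_j(\mathcal O_j-\mathcal O_1)^+$. For the last claim, use $\mu_1-\mu_2=E(\mathcal O_1-\mathcal O_2)^+-E(\mathcal O_2-\mathcal O_1)^+$. □

Several examples use finitely supported priors, but they can all be made continuous. Add independent $Unif(-\eta,\eta)$ noise to each finitely supported value. The policies constructed can round the noise away, which leaves their advantages unchanged. The lower bounds come from Lemma 3.2.2 with strict slack, so they persist for small $\eta$.

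**Lemma 3.2.3.** *Replace each dominated dummy by a duplicate of its parent. For every IC policy before the replacement, there is an IC policy after it whose sequence of recommendations has the same distribution.*

*Proof.* If integrable $D$ and $X$ satisfy $E(\max(D,m))\le E(\max(X,m))$ for all $m$, then they have a coupling with $E(X|D)\ge D$ (Strassen [1965]; see Shaked and Shanthikumar [2007], Theorem 4.A.5). On first seeing the value $X_d$ of a duplicate, the center draws $D_d$ from its conditional distribution under this coupling, and reports $D_d$ to the old policy. The old policy sees values with the distribution it expects. Its recommendations depend on $X_d$ only through $D_d$, so $E(X_d1_{R_t=d})\ge E(D_d1_{R_t=d})$. No advantage decreases. □

## 3.3 The Square Root Law

Let $\pi$ be a policy that uses duplicates. A center without duplicates can still run $\pi$ privately, supplying a value whenever $\pi$ recommends an option for the first time. I call this a *rehearsal*. The leader is given its true value. Any other option is either *backed*, and given the true value of its parent, or is given a fresh private draw from its prior.

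Whether an option is backed may depend on the past of the rehearsal, but at most one member of each family may be backed. Each supplied value then has the correct prior and is independent of that past. By induction, a rehearsal has the same distribution as a real run of $\pi$.

The *job of the rehearsal at step $t$* picks the parent of $R_t$ if $R_t$ is backed, and the leader otherwise. Performing this job reveals the one true value that the rehearsal might need at that step. A single rehearsal delivers only part of the advantage of $\pi$, and this part may be negative. The idea is to run several rehearsals whose parts add up to the whole.

**Theorem 3.3.1.** *Suppose that the dummies are dominated, and each original is the parent of at most $k$ dummies. For every IC policy $\pi$ with the dummies, there is an IC policy $\pi'$ without them such that, for every set of targets and every $n$:*

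$$P(\pi'\text{ explores the targets by agent }\Lambda_k(n))\ge P(\pi\text{ explores the targets by agent }n)$$

*In particular, $n_0\le\Lambda_k(n_D)\le n_D(n_D+1)/2$.*

*Proof.* By Lemma 3.2.3, assume that the dummies are duplicates. In a run of $\pi$, say that an option has *rank* $j$ if it is the $j$th member of its family to be explored. Define:

$$a_{t,j}=E\big((\mathcal O_{R_t}-\mathcal O_1)1_{R_t\text{ has rank }j}\big)$$

The option $R_t$ is either the leader or has rank at most $L_t=\min(t,k+1)$. So, $a_{t,1}+\dots+a_{t,L_t}=a_t\ge0$.

The policy $\pi'$ keeps $k+1$ rehearsals. Rehearsal $j$ backs exactly the options of rank $j$. This is allowed, since the rank of an option is known before its value is supplied. The job of rehearsal $j$ at step $t$ has advantage $a_{t,j}$.

Divide the agents after agent 0 into blocks of lengths $L_1,L_2,\dots$. In block $t$, shuffle the step-$t$ jobs of rehearsals $1,\dots,L_t$. This is IC by Lemma 3.2.1. Any rehearsal $j>L_t$ has not yet backed an option, so it can complete step $t$ without an agent. Every rehearsal is therefore ready for the next block.

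If rehearsal 1 explores option $i$ by step $n$, then it explores the rank 1 member of that family by step $n$. At that step its job picks the real option $i$. So, $i$ is explored by the end of block $n$, which is agent $\Lambda_k(n)$. Since rehearsal 1 is distributed as a run of $\pi$, the result follows. □

**Theorem 3.3.2.** *For all $n\ge2$ and $k\ge0$, there are two originals with bounded continuous priors such that, with $k$ duplicates of the target, $n_D=n$ and $n_0=\Lambda_k(n)$.*

*Proof.* In the example of Section 3.1, $n_D\le n$. Lemma 3.2.2 gives $n_0\ge c/(1-cp)>\Lambda_k(n)-\frac12$, and so $n_0\ge\Lambda_k(n)$. Both facts survive the addition of small noise. Since $\Lambda_k$ is strictly increasing, Theorem 3.3.1 forces equality in both. □

Green's objective for a single target is the expected number of the agent who explores it. The value of $k$ dummies under this objective also follows.

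**Corollary 3.3.3.** *Adding $k$ dominated dummies lowers the optimal expected time to explore a target by a factor of at most $k+1$. No smaller factor holds for all priors.*

*Proof.* The bound follows from Theorem 3.3.1 and $\Lambda_k(n)\le(k+1)n$.

For sharpness, keep the lottery ticket, and let the leader be 0 or $1+u$ with equal probability, where $u>1/p$. Without dummies, an agent gains at most 1 in expectation given a low leader. So, given a high leader, each agent is the first to receive the target with probability at most $1/u$. The expected time is therefore at least $u/4$.

With duplicates, first explore all $k+1$ tickets on the low event. The surplus is then $\kappa/2$, where $\kappa=(1-(1-p)^{k+1})/p$. Shuffle the job of exploring the target on the high event with $\lceil u/\kappa\rceil$ exploiting jobs. The expected time is at most $u/(4\kappa)+k+3$. Let $u\to\infty$, and then $p\to0$. □

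## 3.4 Normal Priors

The square root does not depend on lottery-like priors.

**Theorem 3.4.1.** *Let $N=2$, $\mathcal O_1\sim\mathcal N(2\theta,1)$ and $\mathcal O_2\sim\mathcal N(0,1)$, with $\theta\ge1$. Then $n_0=e^{\theta^2+O(\theta)}$. With sufficiently many duplicates, $n_D=e^{\theta^2/2+O(\theta)}$.*

*Proof.* Since $\mathcal O_2-\mathcal O_1\sim\mathcal N(-2\theta,2)$, we have $E(\mathcal O_2-\mathcal O_1)^+\le e^{-\theta^2}$. So, Lemma 3.2.2 and Theorem 3.3.1 give $e^{\theta^2}\le n_0\le n_D^2$. It suffices to show that $n_D\le e^{\theta^2/2+O(\theta)}$.

Let $b=\lceil\theta\rceil$, $r=P(\mathcal O_2>b+1)$, and $P_j=P(\mathcal O_1\le j)$. By the usual normal tail estimates, $r$ and $P_b$ are both $e^{-\theta^2/2+O(\theta)}$, and $P_{j+1}/P_j=e^{O(\theta)}$ for $0\le j<b$.

Say that the center is in state $(j,m)$ once it has explored $m$ fixed members of the family on $\{\mathcal O_1\le j\}$. For $j\le b$, reaching this state takes at most $m$ exploring jobs, each of advantage at least $-bP_j$. If also $mr\le1$, then the surplus in this state is at least $P_j(1-(1-r)^m)\ge P_jmr/2$.

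Agent 1 reaches $(0,1)$ with positive advantage. Continue through $(1,1),\dots,(b,1)$, and then through $(b,2),(b,4),\dots$ until $\frac12<mr\le1$. By shuffling with exploiting jobs, each of these $O(\theta^2)$ moves takes at most $e^{O(\theta)}/r$ agents. The surplus is then at least $P_b/4$. Exploring the target everywhere has advantage $-2\theta$, and so takes at most $1+\lceil8\theta/P_b\rceil$ further agents. □

# Chapter 4

In this chapter the center must explore every option that is present, so each dummy adds to its work. Write $n_0^{all}$ and $n_D^{all}$ for the least $n$ by which an IC policy can do this with probability 1, without and with the dummies.

## 4.1 Learning More in Less Time

An agent who explores a dummy cannot also exploit. With $M$ options to explore and $n$ agents, at most $n-M$ agents exploit, and each benefits from at most $M$ options. This suggests that the constant $\frac12$ should become $\frac14$.

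**Theorem 4.1.1.** *If the dummies are dominated and $n=n_D^{all}$, then $n_0^{all}\le n+(n+1)^2/4$.*

*Proof.* Assume that the dummies are duplicates, and let $\pi$ be an IC policy that explores all $M$ non-leader options by agent $n$. Put $G=\sum_jE(\mathcal O_j-\mathcal O_1)^+$, summing over these options.

Privately choose one of the $M$ options uniformly at random, and run one rehearsal that backs only that option. Give its step-$t$ job to agent $t$, for $t\le n$. The advantage is $a_t/M\ge0$. After agent $n$ the parent of the chosen option has been explored, so the surplus is at least $G/M$.

Now shuffle the $N-1$ jobs that explore each non-leader original everywhere with $M(n-M)$ exploiting jobs. The total advantage is at least $(n-M)G-\sum_{i=2}^N(\mu_1-\mu_i)$, which is nonnegative by the accounting inequality for $\pi$. Since $N-1\le M$, the number of agents used is at most $n+M(n+1-M)\le n+(n+1)^2/4$. □

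**Theorem 4.1.2.** *For every $n\ge5$, there are three originals with bounded continuous priors, and a set of duplicates, such that $n_D^{all}\le n$ and $n_0^{all}>(n-3)^2/4$.*

*Proof.* Choose positive integers with $\ell+m=n-3$ and $\ell m=\lfloor(n-3)^2/4\rfloor$, and let $p>0$ be small. The leader is $p\pm1$ with equal probability. Option 2 is $2/p$ with probability $p$, and $-2/(1-p)$ otherwise, so $\mu_2=0$. It has $m-1$ duplicates. The surplus from exploring one member of this family everywhere, and from exploring all of them, are respectively:

$$s=p(2/p-p)\qquad\text{and}\qquad S=(1-(1-p)^m)(2/p-p)$$

Option 3 is the constant $p-\ell S$. Since $S\ge s>1$, it is always worse than the leader.

Without duplicates, the accounting inequality gives $p+\ell S\le(n_0^{all}-2)s$. As $p\to0$, $S/s\to m$. So, $n_0^{all}>\ell m+1$ for small $p$.

With duplicates, agent 1 explores option 2 when the leader is low, for an advantage of $(1-p)/2$. Agent 2 receives option 2 when the leader is high and exploits otherwise, for an advantage of at least $1-(1+p)/2>0$. Next, shuffle the $m-1$ jobs that explore the duplicates, each of advantage $-p$, with one exploiting job of advantage $s$. Finally, shuffle the job that explores option 3, of advantage $-\ell S$, with $\ell$ exploiting jobs. This uses $2+m+(\ell+1)=n$ agents. □

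## 4.2 Identical Alternatives

The last example uses copies of a promising option to pay for a poor one. Some such difference between the options is necessary.

**Theorem 4.2.1.** *If $\mathcal O_2,\dots,\mathcal O_N$ are identically distributed and the dummies are dominated, then $n_0^{all}\le n_D^{all}$.*

*Proof.* After applying Lemma 3.2.3, all $M$ non-leader options are identically distributed. Choose $N-1$ of them uniformly at random, and run one rehearsal in which they are given the true values of the $N-1$ non-leader originals. Agent $t$ receives the corresponding original if $R_t$ is a chosen option, and the leader otherwise. The advantage is $a_t(N-1)/M\ge0$, and every original is explored by the time the rehearsal finishes. □

# Chapter 5

## 5.1 Setting

In Theorem 3.3.2 the prior for the target changes with $n$. In this chapter I hold it fixed. Let $N=2$, and let the target $X=\mathcal O_2$ have a continuous distribution with mean $\mu$. Put $g(v)=E(X-v)^+$. For $j\ge1$, choose $q_j$ with $P(X>q_j)=2^{-j}$, and define:

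$$h_j=\frac{(q_j-\mu)^+}{g(q_j)}\qquad\text{(payback time)}$$

This is the reciprocal of Green's gain-to-cost ratio when the best known value is $q_j$. It is the number of exploiting agents needed to repay one exploration at that value, and it is non-decreasing in $j$. Define also:

$$H(J)=2^J+h_1+\dots+h_J\qquad\text{(horizon function)}$$

Intuitively, $2^J$ duplicates are worth about $2^J$ times as much as one option only if they seldom beat the leader together. This requires the leader to be near $q_J$ or above it. But exploration there repays slowly, and the center has to work up to it through the lower quantiles. The horizon function adds the time for this climb to the time for trying the duplicates.

**Theorem 5.1.1.** *For every continuous integrable prior on the target, and every $J\ge1$:*

*(a) There is a leader with a bounded continuous prior such that, with $2^J-1$ duplicates, $n_D\le9H(J)$ and $n_0\ge2^JH(J)/4$. In particular, the speed-up is at least $2^J/36$.*

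*(b) For every leader and every set of dominated dummies, if $n_D<H(J)/7$, then the speed-up is at most $5\cdot2^J$.*

## 5.2 Climbing the Quantiles

*Proof of Theorem 5.1.1(a).* Let $\ell=\lceil H(J)\rceil$. Choose any $q_0<\min(q_1,\mu)$, and choose $u>\max(q_J,\mu)$ so large that $g(u)/(u-\mu)\le1/(\ell4^J)$. Define the leader by

$$P(\mathcal O_1=q_j)=\frac{\varepsilon2^j}{g(q_j)}\quad(0\le j\le J),\qquad P(\mathcal O_1=u)=\frac{\varepsilon\ell4^J}{2(u-\mu)}$$

where $\varepsilon$ makes the probabilities sum to 1. Then:

$$E(X-\mathcal O_1)^+\le\varepsilon(2^{J+1}-1)+\frac\varepsilon2<\varepsilon2^{J+1},\qquad E(\mathcal O_1-X)^+\ge\frac{\varepsilon\ell4^J}2$$

The ratio of the second expectation to the first is greater than $\ell2^J/4\ge1$. So $\mu_1>\mu$, as the model requires, and Lemma 3.2.2 gives the bound on $n_0$.

Now add the duplicates, and list the family with the target first. Put $s_j=\varepsilon4^j/2$. Agent 1 explores the target on $\{\mathcal O_1=q_0\}$. This has positive advantage, and creates a surplus of $\varepsilon\ge s_0$.

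For $j=1,\dots,J$, suppose that the surplus is at least $s_{j-1}$. Take the $2^j$ jobs that explore the first $2^j$ members of the family on $\{\mathcal O_1=q_j\}$. Their total advantage is at least $-\varepsilon4^jh_j=-8h_js_{j-1}$, so they can be shuffled with $\lceil8h_j\rceil$ exploiting jobs.

Given $\mathcal O_1=q_j$, one of these members exceeds $q_j$ with probability $1-(1-2^{-j})^{2^j}\ge\frac12$. The first to do so exceeds it by $2^jg(q_j)$ on average. The surplus is therefore now at least:

$$\frac{\varepsilon2^j}{g(q_j)}\cdot\frac12\cdot2^jg(q_j)=s_j$$

Finally, exploring the target on $\{\mathcal O_1=u\}$ has advantage $-\ell s_J$, and can be shuffled with $\ell$ exploiting jobs. The target has then been explored for every value of the leader. The number of agents is at most:

$$1+\sum_{j=1}^J(2^j+8h_j+1)+\ell+1=2^{J+1}+J+8\sum_{j=1}^Jh_j+\ell\le9H(J)$$

Adding small noise to the leader makes its prior continuous. □

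## 5.3 The Climb Cannot be Skipped

The converse has three steps. I first bound $n_0$ by measuring each agent's spending against the surplus that would be available without dummies. I then limit how fast this spending can grow, and finally add up the limits.

*Proof of Theorem 5.1.1(b).* Let $n=n_D$. If $n\le2^J$, then Theorem 3.3.1 gives $n_0\le n^2\le2^Jn$. So, assume that $n>2^J$. Since $7n<H(J)$, it follows that $6n<h_1+\dots+h_J$.

By Lemma 3.2.3, there is an IC policy $\pi$ with duplicates that explores the target by agent $n$. Let $V_t$ be the best value seen by agents $0,\dots,t$. Let $F_t$ be the event that agent $t$ receives an unexplored option, and let:

$$B_t=\{\mathcal O_1\le\mu\}\cup F_1\cup\dots\cup F_t$$

The event $B_t$ is determined by $\mathcal O_1$ and the seed, because $\pi$ knows nothing else until it first leaves the leader. Define:

$$A_t=E(g(\mathcal O_1)1_{B_t}),\qquad c_t=E((V_{t-1}-\mu)^+1_{F_t})$$

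We have $P(\mathcal O_1\le\mu)>0$, since otherwise the first agent who might leave the leader would have a negative advantage. So, $0<A_0\le A_1\le\cdots$. Put $y_t=c_t/A_{t-1}$ and $Y_t=y_1+\dots+y_t$, with $Y_0=0$.

*A policy without dummies.* Agent 1 explores the target on $B_0$, which has nonnegative advantage. Once the target has been explored on $B_{t-1}$, the surplus is $A_{t-1}$. On $B_t-B_{t-1}$, the event $F_t$ holds and $V_{t-1}=\mathcal O_1$. So, exploring the target there has advantage at least $-c_t$, and this job can be shuffled with $\lceil y_t\rceil$ exploiting jobs. Since $P(B_n)=1$:

$$n_0\le1+2n+Y_n\qquad\text{(replacement bound)}$$

*The growth of spending.* Let $S_t=E(V_t-\mathcal O_1)$. Under $\pi$, agent $t$ receives $\mu$ in expectation on $F_t$, and at most $V_{t-1}$ otherwise. Since $(\mu-V_{t-1})^+\le(\mu-\mathcal O_1)^+\le g(\mathcal O_1)1_{B_0}$:

$$0\le a_t\le S_{t-1}-E((V_{t-1}-\mu)1_{F_t})\le S_{t-1}-c_t+A_0$$

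Each exploration at best known value $v$ raises that value by $g(v)$ in expectation, so:

$$S_t=\sum_{r=1}^tE(g(V_{r-1})1_{F_r})$$

Fix $j$ with $h_j>0$, and split each term according to whether $V_{r-1}>q_j$.

When $V_{r-1}>q_j$, we have $g(V_{r-1})\le g(q_j)\le(V_{r-1}-\mu)/h_j$. These parts sum to at most $(c_1+\dots+c_t)/h_j$.

For the other parts, regard the values revealed by successive explorations as the start of an infinite IID sequence, independent of $\mathcal O_1$ and the seed. Let $K$ be the index of its first term above $q_j$, so that $E(K)=2^j$. At most $K$ explorations are made while the best known value is at most $q_j$. Each contributes at most $g(\mathcal O_1)$, and none is made by time $t$ outside $B_t$. So, these parts sum to at most $E(Kg(\mathcal O_1)1_{B_t})=2^jA_t$.

Combining these bounds gives $c_t\le A_0+2^jA_{t-1}+(c_1+\dots+c_{t-1})/h_j$. Divide by $A_{t-1}$, and use the fact that $A_t$ is non-decreasing:

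$$y_t\le1+2^j+\frac{Y_{t-1}}{h_j}\qquad\text{(growth bound)}$$

*Adding up.* Let $Z_0=0$ and $Z_j=2^jh_j$, so that $Z_{j-1}\le Z_j/2$. If $Y_{t-1}<Z_j$, then $h_j>0$, and the growth bound gives $y_t\le3\cdot2^j$.

Define $w(z)=1/(3\cdot2^j)$ for $Z_{j-1}\le z<Z_j$ and $1\le j\le J$, and $w(z)=0$ for $z\ge Z_J$. This function is non-increasing, so $\int_{Y_{t-1}}^{Y_t}w\le y_tw(Y_{t-1})\le1$. Therefore:

$$\int_0^{Y_n}w\le n<\frac16\sum_{j=1}^Jh_j\le\sum_{j=1}^J\frac{Z_j-Z_{j-1}}{3\cdot2^j}=\int_0^{Z_J}w$$

It follows that $Y_n<Z_J$, and so $y_t\le3\cdot2^J$ for every $t\le n$. By the replacement bound, $n_0\le1+2n+3\cdot2^Jn\le5\cdot2^Jn$. □

## 5.4 Familiar Priors

For a fixed target, let $\Phi(n)$ be the largest $n_0$ among all leaders and sets of dominated dummies with $n_D\le n$.

**Corollary 5.4.1.** *As $n\to\infty$, with constants depending on the prior of the target:*

| Target | $\Phi(n)$ |
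|---|---|
| Uniform | $\Theta(n^{3/2})$ |
| Bounded above by $b$, with $P(X>b-\delta)=\Theta(\delta^\alpha)$ as $\delta\to0$, where $\alpha>0$ | $\Theta(n^{2-1/(\alpha+1)})$ |
| Normal or exponential | $\Theta(n^2/\log n)$ |
| Pareto with finite mean | $\Theta(n^2)$ |

*Proof.* In the bounded case, $b-q_j=\Theta(2^{-j/\alpha})$ and $g(q_j)=\Theta((b-q_j)^{\alpha+1})$. So $H(J)=\Theta(2^{J(1+1/\alpha)})$, and the uniform case is $\alpha=1$. For large $j$, the quantity $2^jg(q_j)$ has order $1/q_j$ for a normal target, $1$ for an exponential target, and $q_j$ for a Pareto target. In the first two cases $q_j$ has order $\sqrt j$ and $j$ respectively, so $H(J)=\Theta(J2^J)$. In the third, $H(J)=\Theta(2^J)$.

In every case $H(J+1)=O(H(J))$. Apply part (a) with the largest $J$ such that $9H(J)\le n$, and part (b) with the least $J$ such that $H(J)>7n$. Both give the order $2^Jn$, where $H(J)=\Theta(n)$. □

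So, for the uniform targets in Green's examples, dominated dummies can at best reduce a time $T$ to order $T^{2/3}$, and suitable leaders attain this.

# Chapter 6

## 6.1 Future Work

These results give the largest benefit that dominated dummies can have. They do not give the optimal policy for a particular leader, which must decide when to stop investing in dummies and spend the surplus on the target. The constants in Theorem 5.1.1 are also unlikely to be the best possible. It would be interesting to know whether $\Phi(n)/n^{3/2}$ converges for a uniform target.

Two assumptions could be relaxed. Between dominated dummies and the extreme gamble of Theorem 2.1.1 lie dummies that are only somewhat riskier than the target, and I do not know the corresponding trade-off for them. Also, real products that resemble each other tend to have correlated values. A rehearsal cannot draw such values independently, so a different argument would be needed.

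# Appendix A

Suppose that agents may choose any option after hearing the recommendation. A policy is then *ex-interim IC* if $E((\mathcal O_i-\mathcal O_j)1_{R_t=i})\ge0$ for all agents $t$ and all options $i,j$ present. The following is an application of the familiar principle that extra information cannot hurt the center (see Mansour et al. [2022]).

**Theorem A.0.1.** *Under the ex-interim IC condition, independent dummies, dominated or not, never reduce the time needed to explore a set of originals.*

*Proof.* Given an ex-interim IC policy $\pi$ with dummies, run it privately, using true values for the originals and private draws for the dummies. When it recommends an original, pass on the recommendation. When it recommends a dummy, recommend an original with the highest posterior mean given everything the center knows, and do not report the result to $\pi$.

For originals $i$ and $j$, the new constraint is the sum of two terms. The first is the constraint of $\pi$. The second comes from the event that $i$ replaces a dummy, and is nonnegative by the choice of $i$. So, the new policy is ex-interim IC, and it explores each original no later than the private run does. □

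# Appendix B

Return to the ex-ante IC condition, and suppose that $\mathcal O_i$ is an unknown mean reward. Each recommendation of $i$ now reveals only a conditionally independent reward, whose distribution is determined by $i$ and $\mathcal O_i$. A duplicate has the same prior and reward model as its parent, and all the means are independent.

**Theorem B.0.1.** *Suppose that an IC policy with duplicates recommends each non-leader original $i$ at least $m_i$ times by agent $n$, with probability 1. Then some IC policy without dummies does so by agent $n(n+1)/2$.*

*Proof.* The new difficulty is that private runs need real rewards from the leader. Keep a *main run* of the policy $\pi$, which uses real rewards for the leader, beginning with that of agent 0. It uses privately drawn means and rewards for every other option.

If the main run recommends a non-leader option for the first time at step $s$, start *branch* $s$. This branch copies the seed and the history before step $s$, and continues $\pi$ separately. It uses real rewards for the leader, and real rewards of the parent for that one option. Its other rewards are simulated from the privately drawn means.

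Block $t$ shuffles $t$ jobs. For $s\le t$, job $s$ picks the parent of the option of branch $s$, if that branch exists and recommends its own option at step $t$. Otherwise it picks the leader. The reward is passed to branch $s$ whenever that branch needs a real one. If the main run needs a real reward at step $t$, then branch $t$ does not exist, and job $t$ supplies it.

Fix $s$, and consider the main run continued by branch $s$ whenever that branch exists. Before step $s$, this run has seen no reward of the branch's option, and no real reward of any non-leader. So, it is distributed as a real run of $\pi$. The advantage of job $s$ in block $t$ is therefore:

$$E\big((\mathcal O_{R_t}-\mathcal O_1)1_{R_t\text{ was first recommended at step }s}\big)$$

Over $1\le s\le t$ these sum to $a_t\ge0$, so the policy is IC.

If $m_i\ge1$, then with probability 1 the main run first recommends $i$ at some step $s\le n$. Branch $s$ then recommends $i$ at least $m_i$ times by step $n$, and each of these recommendations is real. Block $n$ ends at agent $n(n+1)/2$. □

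# Bibliography

Gal Bahar, Omer Ben-Porat, Kevin Leyton-Brown, and Moshe Tennenholtz. Fiduciary bandits. In *International Conference on Machine Learning*, 2020. arXiv:1905.07043.

Donald A. Berry, Robert W. Chen, Alan Zame, David C. Heath, and Larry A. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 25(5):2103–2116, 1997.

Dimitar Chakarov, Lee Cohen, and Nathan Srebro. On incentivized exploration beyond Bayesianism and full-information, 2026. arXiv:2607.18300.

Lee Cohen and Yishay Mansour. Optimal algorithm for Bayesian incentive-compatible exploration. In *ACM Conference on Economics and Computation*, 2019. arXiv:1810.10304.

Perry Green. *Good Advice Costs Nothing and it's Worth the Price: Incentive Compatible Recommendation Mechanisms for Exploring Unknown Options*. Bachelor's thesis, Harvard College, 2014.

Ilan Kremer, Yishay Mansour, and Motty Perry. Implementing the "wisdom of the crowd". *Journal of Political Economy*, 122(5):988–1012, 2014.

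Yishay Mansour, Aleksandrs Slivkins, and Zhiwei Steven Wu. Competing bandits: Learning under competition. In *Innovations in Theoretical Computer Science*, 2018. arXiv:1702.08533.

Yishay Mansour, Aleksandrs Slivkins, and Vasilis Syrgkanis. Bayesian incentive-compatible bandit exploration. *Operations Research*, 68(4):1132–1161, 2020.

Yishay Mansour, Aleksandrs Slivkins, Vasilis Syrgkanis, and Zhiwei Steven Wu. Bayesian exploration: Incentivizing exploration in Bayesian games. *Operations Research*, 70(2), 2022. arXiv:1602.07570.

Mark Sellke and Aleksandrs Slivkins. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. In *ACM Conference on Economics and Computation*, 2021. arXiv:2002.00558.

Moshe Shaked and J. George Shanthikumar. *Stochastic Orders*. Springer, 2007.

Volker Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.
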